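# Smoothing the $l_1$ and lower order penalty functions at an accelerated rate for linearly and quadratically constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing the $l_1$ exact penalty function with a single parameter gives an error bound of order $1/N$ after $N$ accelerated gradient steps, against $1/N^2$ for a smooth function. We show that this loss can be avoided if each step may solve one linear system. Let the objective be convex with a Lipschitz gradient. Let the $m$ constraints be affine or convex quadratic, and bounded by $R$ on a ball around the starting point that contains a solution. We smooth each constraint with its own adaptive parameter. After $N$ steps, the penalty function of order $k\in(0,1]$ with parameter $q$ exceeds the optimal value by at most $O(qmR^kN^{-2k})$, plus a term of order $N^{-2}$ due to the objective. No constraint qualification or error bound is needed, and the matrix of the linear system changes only $O(\log N)$ times. We also prove that the bound $qmR^kN^{-2k}$ is optimal up to a constant, in sufficiently large dimensions, among deterministic methods that access affine constraints through matrix–vector products and nonnegatively weighted Newton systems.

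**MSC:** 90C25; 90C30; 90C60

**Keywords:** Exact penalty function; Lower order penalty function; Smoothing method; Self-concordant barrier; Oracle complexity

## 1 Introduction

We study the problem

$$\min f_0(x)\quad\text{s.t. } f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $f_i:\mathbb R^n\to\mathbb R$, together with the penalty functions

$$\varphi_{q,k}(x)=f_0(x)+q\sum_{i=1}^m f_i(x)_+^k,\qquad q>0,\quad 0<k\le1, \tag{1.1}$$

where $t_+=\max\{t,0\}$. The case $k=1$ is Zangwill's $l_1$ penalty function [1]. Exactness in the lower order case $k<1$ was studied by Wu et al. [2].

Since (1.1) is not differentiable, it is usually replaced by a sequence of smooth approximations [2–5]. Lian and Niu [5] gave one for $k\in[\frac12,1)$ and proved, under conditions on the parameters, that limit points of global minimizers of the smoothed problems solve (P). Such results do not say how much work is needed, or which smoothing is best. For affine constraints, Liu et al. [6] bound the work needed to reach an approximate KKT point of functions like (1.1).

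For $k=1$ and convex data, global bounds are known. Suppose that $f_0$ and $f_i(x)=a_i^Tx-b_i$ are affine, and let $A$ have rows $a_i^T$. Let $R$ bound $|f_i|$ at the starting point $x^0$ and at a solution $x^*$, and let the required accuracy be $\eta\,qmR$. We count steps that each solve one linear system.

- Nesterov's smoothing [7], preconditioned by $A^TA$, takes $O(\eta^{-1})$ steps.
- Bullins [8] lowered the exponent to $4/5$ for several problems of this type. The ball acceleration of Carmon et al. [9], applied to a softplus smoothing, lowers it to $2/3$ up to logarithms, with $\|x^*-x^0\|\max_i\|a_i\|$ in the role of $R$.
- Interior point methods [10] take $O(\sqrt m\log(m/\eta))$ steps. The reweighted least squares bounds for $l_1$ and $l_\infty$ problems [11, 12] contain a factor $m^{1/3}$.
- For flows in graphs, Lee, Rao and Srivastava [13] combined acceleration with Laplacian solves in the undirected case. Kathuria, Liu and Sidford [14] used a reweighted interior point method for unit capacities.

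To our knowledge, $2/3$ is the best known general exponent that involves neither a power of the dimensions nor an error bound constant. We prove that the optimal exponent for deterministic methods is $1/2$, and that for order $k$ it is $1/(2k)$.

**Upper bound (Theorem 3.2).** Let $f_0$ be convex with $L$-Lipschitz gradient, let the constraints be affine, and let $\|x^*-x^0\|\le D$. For $0<\epsilon\le qmR^k$, a point with $\varphi_{q,k}(x)\le f_0(x^*)+\epsilon$ can be found in

$$O\left(\sqrt{\frac{LD^2}{k\epsilon}}+\Big(\frac{qmR^k}{\epsilon}\Big)^{1/(2k)}\right) \tag{1.2}$$

steps. If the penalty is exact, this point is an $\epsilon$-global minimizer of (1.1), although (1.1) is in general nonconvex for $k<1$. The bound extends to convex quadratic constraints with $|f_i|\le R$ on the ball $\|x-x^0\|\le D$, after adding $D\|\nabla f_0(x^0)\|$ to $LD^2$.

**Lower bound (Theorem 4.1).** For each $k$, and for large $m$ and $n$, the second term of (1.2) is necessary up to a constant. This holds for all deterministic methods that access $A$ through products and nonnegatively weighted Newton systems, whatever smoothing they use.

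The bound (1.2) depends on $m$ only through the total weight $qm$. It is therefore most useful when the penalty is an average over many constraints. For $k=1$ and $L=0$, it is of smaller order than the interior point bound when $\eta\gg1/m$.

The method smooths a constraint heavily when it is far from its kink and lightly when it is close. A barrier on the multipliers ensures that few lightly smoothed constraints still have far to move. As a result, the distance to $x^*$ stays bounded in a norm in which the smoothed function has bounded curvature.

Several ingredients are known. Kernels that combine a logarithmic and a quadratic term, with parameters depending on the multipliers, appear in [15, 16]. Our inner accuracy condition is a relative error criterion as in [17]. The lower bound uses a resisting oracle [18] and rounding to a vertex in the manner of [19]. The main new ingredient of the method is the choice of the *square root* of the barrier Hessian as smoothing parameter, together with the distance estimate that it yields.

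Section 2 constructs the smoothing and gives its error estimates. Section 3 presents the algorithm and its complexity, and Sect. 4 proves the lower bound. Section 5 contains two examples, and Sect. 6 concludes.

## 2 An adaptive smoothing penalty function

To treat several kinds of constraints at once, we work with

$$\varphi(x)=f_0(x)+\sum_{i=1}^m\pi_i\,\sigma_i(r_i(x)),\qquad \sigma_i(r)=\max_{y\in Y_i}y^Tr,\qquad r_i(x)=A_ix-b_i\in\mathbb R^{d_i}, \tag{2.1}$$

where $\pi_i>0$. The basic case is $Y_i=[0,1]$, for which $\sigma_i(r)=r_+$. Norms without a subscript are Euclidean.

**Assumption 2.1**

(1) $f_0$ is convex on $\mathbb R^n$ and $\nabla f_0$ is $L$-Lipschitz. If $L=0$, then $f_0$ is constant along $\bigcap_i\ker A_i$.

(2) Each $Y_i$ is a compact convex subset of the unit ball with nonempty interior. It has a $\nu$-self-concordant barrier $\beta_i$, where $\nu\ge1$.

(3) The starting point $x^0$ and a point $x^*$ satisfy $\|x^*-x^0\|\le D$, $\|r_i(x^0)\|\le1$ and $\|r_i(x^*)\|\le1$ for all $i$.

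The point $x^*$ is unknown to the method and need not minimize $\varphi$. Put

$$M=LD^2+\sum_i\pi_i .$$

After dividing $\varphi$ by $M$, we assume in the construction and in its analysis that $M=1$. Let

$$H=LI+\sum_i\pi_iA_i^TA_i,\qquad \|u\|_H^2=u^THu .$$

If $L=0$, we work modulo $\bigcap_i\ker A_i$, so $H$ may be taken positive definite. Assumption 2.1(3) gives

$$\sum_i\pi_i\le1,\qquad \|x^*-x^0\|_H\le2. \tag{2.2}$$

For multipliers $y_i\in Y_i$, define the complementarity gaps

$$c_i(r,y_i)=\sigma_i(r)-y_i^Tr,\qquad C(x,y)=\sum_i\pi_i\,c_i(r_i(x),y_i).$$

Each $c_i$ is nonnegative and is $2$-Lipschitz in $r$.

We first consider a single term and drop the index $i$. For $y\in\operatorname{int}Y$, the matrix $\nabla^2\beta(y)$ is positive definite, and we write $\|v\|_y^2=v^T\nabla^2\beta(y)v$. We use three standard properties [20, Theorems 4.1.5, 4.1.7 and 4.2.4]:

- (B1) $y+v\in Y$ whenever $\|v\|_y\le1$.
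- (B2) $(\nabla\beta(y+v)-\nabla\beta(y))^Tv\ge\|v\|_y^2/(1+\|v\|_y)$ whenever $y+v\in\operatorname{int}Y$.
- (B3) $\nabla\beta(y)^T(y'-y)\le\nu$ for all $y'\in Y$.

**Lemma 2.1** *For $y\in\operatorname{int}Y$ and $\mu>0$, put*

$$s=\frac\mu\nu\nabla\beta(y),\qquad Z=\frac\mu\nu\,\nabla^2\beta(y)^{1/2}.$$

*Then $Z\succeq(\mu/\nu)I$ and $c(s,y)\le\mu$. Moreover, for all $r$ and all $y'\in Y$,*

$$r^TZ^{-1}r\le\frac\nu\mu\,\|r\|\,c(r,y), \tag{2.3}$$

$$\|Z(y'-y)\|\le c(s,y')+4\mu. \tag{2.4}$$

*Proof* Let $B=\nabla^2\beta(y)$. The ellipsoid in (B1) lies in the unit ball, so $B\succeq I$. Property (B3) gives $c(s,y)\le\mu$. By (B1), $c(r,y)\ge\|B^{-1/2}r\|$, and (2.3) follows from the Cauchy–Schwarz inequality.

For (2.4), let $v=y'-y$, $\lambda=\|v\|_y$ and $\bar y=y+v/2$. By (B3) at $\bar y$, we have $\nabla\beta(\bar y)^Tv\le2\nu$. By (B2),

$$(\nabla\beta(\bar y)-\nabla\beta(y))^Tv\ge\frac{\lambda^2}{2+\lambda}\ge\lambda-2 .$$

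Hence $\lambda\le4\nu+\nabla\beta(y)^T(y-y')$. Multiply by $\mu/\nu$ and use $s^Ty\le\sigma(s)$. □

The square root is what makes both inequalities hold. Inequality (2.3) will control the distance to $x^*$, and (2.4) will control the smoothing error.

Let $\mu_j=2^{-j}$ and $\rho=1/(3200\nu)$. At stage $j\ge0$ we have a point $x^j$ and multipliers $y_i^j\in\operatorname{int}Y_i$. Let $s_i^j$ and $Z_i^j$ be the quantities of Lemma 2.1 for $y_i^j$ and $\mu_j$. The smoothing parameter of term $i$ is the matrix

$$Q_i^j=\frac1{60}\big(I+(Z_i^j)^{-1}\big)^{-1}.$$

We replace $\sigma_i$ by

$$p_i^j(r)=\max_{y\in\operatorname{int}Y_i}\Big\{y^Tr-\frac{\mu_{j+1}}\nu\beta_i(y)-\frac12(y-y_i^j)^TQ_i^j(y-y_i^j)\Big\}. \tag{2.5}$$

This function is convex and smooth, with Hessian at most $(Q_i^j)^{-1}$. Its gradient at $r$ is the unique $y\in\operatorname{int}Y_i$ such that

$$r=\frac{\mu_{j+1}}\nu\nabla\beta_i(y)+Q_i^j(y-y_i^j). \tag{2.6}$$

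For $Y_i=[0,1]$ we take $\beta_i(y)=-\log y-\log(1-y)$ and $\nu=2$. Then (2.6) is a cubic equation in one variable, and $Q_i^j$ is a number of order $\min\{1,|s_i^j|+\mu_j\}$.

Define

$$H_j=H+\sum_i\pi_iA_i^T(Q_i^j)^{-1}A_i,\qquad \|u\|_j^2=u^TH_ju,\qquad \|g\|_{j,*}^2=g^TH_j^{-1}g .$$

The smoothed penalty function of stage $j$ is

$$F_j(x)=f_0(x)+\sum_i\pi_i\,p_i^j(r_i(x))+\frac{\mu_j}2\|x-x^0\|_H^2+\frac{\rho\mu_j}2\|x-x^j\|_j^2 . \tag{SP}$$

In the norm $\|\cdot\|_j$, the function $F_j$ is $\rho\mu_j$-strongly convex and its gradient is $3$-Lipschitz.

The next point and multipliers will satisfy

$$\|\nabla F_j(x^{j+1})\|_{j,*}\le\rho\mu_j\|x^{j+1}-x^j\|_j,\qquad y_i^{j+1}=\nabla p_i^j(r_i(x^{j+1})). \tag{2.7}$$

We measure the smoothing error by

$$e_i^j=r_i(x^j)-s_i^j,\qquad E_j=\sum_i\pi_i\|e_i^j\| .$$

**Lemma 2.2** *If (2.7) holds, then $\|e_i^{j+1}\|\le1/30$ for all $i$, and*

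$$60E_{j+1}\le C(x^j,y^{j+1})+2E_j+4\mu_j .$$

*Proof* By (2.6), $e_i^{j+1}=Q_i^jv$, where $v=y_i^{j+1}-y_i^j$. Diagonalizing $Z_i^j$ shows that

$$60\|Q_i^jv\|\le\min\{\|v\|,\|Z_i^jv\|\}.$$

The first claim follows from $\|v\|\le2$. By (2.4) and the Lipschitz property of $c_i$,

$$\|Z_i^jv\|\le c_i(r_i(x^j),y_i^{j+1})+2\|e_i^j\|+4\mu_j .$$

Multiply by $\pi_i$ and sum. □

**Lemma 2.3** *If (2.7) holds, then for every $u\in\mathbb R^n$,*

$$\begin{aligned}
&\varphi(x^{j+1})-\varphi(u)+C(u,y^{j+1})+\mu_{j+1}\|u-x^{j+1}\|_H^2\\
&\qquad\le\frac{\mu_j}2+2E_{j+1}+\frac{\mu_j}2\|u-x^0\|_H^2+\frac{\rho\mu_j}2\|u-x^j\|_j^2 .
\end{aligned} \tag{2.8}$$

*Proof* Write $x^+=x^{j+1}$, $\mu=\mu_j$ and $g=\nabla F_j(x^+)$. The Lagrangian

$$\mathcal L(x)=f_0(x)+\sum_i\pi_i(y_i^{j+1})^Tr_i(x)=\varphi(x)-C(x,y^{j+1})$$

is convex, and $\nabla\mathcal L(x^+)=g-\mu H(x^+-x^0)-\rho\mu H_j(x^+-x^j)$. Expanding the inner products in $\mathcal L(x^+)-\mathcal L(u)\le\nabla\mathcal L(x^+)^T(x^+-u)$ gives

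$$\begin{aligned}
\mathcal L(x^+)-\mathcal L(u)\le{}&g^T(x^+-u)+\frac\mu2\big(\|u-x^0\|_H^2-\|u-x^+\|_H^2\big)\\
&+\frac{\rho\mu}2\big(\|u-x^j\|_j^2-\|u-x^+\|_j^2-\|x^+-x^j\|_j^2\big).
\end{aligned}$$

By (2.7), $g^T(x^+-u)\le\frac{\rho\mu}2(\|x^+-x^j\|_j^2+\|u-x^+\|_j^2)$, which cancels the last two terms. Finally, Lemma 2.1 gives $c_i(s_i^{j+1},y_i^{j+1})\le\mu/2$. Hence $C(x^+,y^{j+1})\le\mu/2+2E_{j+1}$, and (2.8) follows. □

## 3 An accelerated smoothing method

We use two known results. Let $F$ be convex with a minimizer $\bar x$, and let $\nabla F$ be $\Gamma$-Lipschitz in a norm given by an inner product.

- $N$ steps of Nesterov's accelerated gradient method from $u$ give $u'$ with $F(u')-F(\bar x)\le2\Gamma\|u-\bar x\|^2/N^2$ [21, Theorem 4.4].
- $N$ steps of the method OGM-G of Kim and Fessler from $u'$ give $u''$ with $\|\nabla F(u'')\|_*^2\le4\Gamma(F(u')-F(\bar x))/N^2$ [22, Theorem 6.1].

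Running one after the other, as suggested in [23], gives

$$\|\nabla F(u'')\|_*\le3\Gamma\|u-\bar x\|/N^2. \tag{3.1}$$

**Algorithm 3.1**

Step 1. Scale $\varphi$ so that $M=1$. Choose $J\ge1$ and any $y_i^0\in\operatorname{int}Y_i$. Set $j=0$.

Step 2. Form $H_j$ and $F_j$, and let $N_j=\lceil240\sqrt{\nu/\mu_j}\rceil$. Starting at $x^j$, apply $N_j$ accelerated gradient steps and then $N_j$ OGM-G steps to $F_j$, in the norm $\|\cdot\|_j$ with $\Gamma=3$. Call the result $x^{j+1}$.

Step 3. Set $y_i^{j+1}=\nabla p_i^j(r_i(x^{j+1}))$ and increase $j$ by one. If $j<J$, go to Step 2. Otherwise return the point among $x^1,\dots,x^J$ with the least value of $\varphi$.

*Remark* By a *step* we mean one inner gradient step. It needs one gradient of $f_0$, one product with each $A_i$ and $A_i^T$, and one linear system with matrix $H_j$. It also needs the $m$ separate equations (2.6), which do not involve the $A_i$. All operations are taken to be exact. Only $J$ different matrices occur.

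**Theorem 3.1** *Under Assumption 2.1, Algorithm 3.1 takes at most $1200\sqrt{\nu2^J}$ steps, and its output $x$ satisfies*

$$\varphi(x)\le\varphi(x^*)+8M\,2^{-J}.$$

*In particular, for $0<\epsilon\le M$ it reaches $\varphi(x)\le\varphi(x^*)+\epsilon$ within $4800\sqrt{\nu M/\epsilon}$ steps, using $\lceil\log_2(8M/\epsilon)\rceil$ matrices.*

*Proof* The number of steps is at most $\sum_{j<J}482\sqrt{\nu2^j}\le1200\sqrt{\nu2^J}$.

We next check (2.7). Let $\bar x$ minimize $F_j$, and let $\delta=\|x^j-\bar x\|_j$. Since $N_j^2\ge18/(\rho\mu_j)$, inequality (3.1) gives $\|\nabla F_j(x^{j+1})\|_{j,*}\le\rho\mu_j\delta/2$. Strong convexity then gives $\|x^{j+1}-\bar x\|_j\le\delta/2$. Hence $\|x^{j+1}-x^j\|_j\ge\delta/2$, and (2.7) holds.

We may assume that $\varphi(x^j)\ge\varphi(x^*)$ for $1\le j\le J$, since otherwise there is nothing to prove. We show by induction that, for $1\le j\le J$,

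$$E_j\le\mu_j,\qquad \big(\varphi(x^j)-\varphi(x^*)\big)+C(x^*,y^j)+\mu_j\|x^*-x^j\|_H^2\le8\mu_j . \tag{3.2}$$

The case $j=J$ proves the theorem. To obtain (3.2) at index $j+1$, it suffices to prove

$$\text{(a)}\quad\|x^*-x^j\|_j^2\le3200\nu=1/\rho,\qquad\qquad\text{(b)}\quad E_{j+1}\le\mu_j/2 .$$

Indeed, by (2.2), the right side of (2.8) with $u=x^*$ is then at most $(\frac12+1+2+\frac12)\mu_j=8\mu_{j+1}$.

For $j=0$, Lemma 2.1 gives $(Q_i^0)^{-1}\preceq120\nu I$. Thus $\|x^*-x^0\|_0^2\le4+480\nu$, which gives (a). Lemma 2.2 gives $E_1\le1/30$, which gives (b).

Now let $1\le j<J$ and assume (3.2). The three terms in its second inequality are nonnegative, so each is at most $8\mu_j$.

*Proof of (a).* We omit the superscript $j$ on $s_i,e_i,Z_i$ and put

$$\Delta_i=A_i(x^*-x^j)=r_i(x^*)-s_i-e_i .$$

By (3.2), $\sum_i\pi_i\|\Delta_i\|^2\le8$. Consequently $\sum_i\pi_i\|s_i\|\le1+\sqrt8+1\le5$. Lemma 2.1 and the bounds $\|r_i(x^*)\|\le1$ and $\|e_i\|\le1$ give

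$$\begin{aligned}
\sum_i\pi_i\,r_i(x^*)^TZ_i^{-1}r_i(x^*)&\le\frac\nu{\mu_j}C(x^*,y^j)\le8\nu,\\
\sum_i\pi_i\,s_i^TZ_i^{-1}s_i&\le\nu\sum_i\pi_i\|s_i\|\le5\nu,\\
\sum_i\pi_i\,e_i^TZ_i^{-1}e_i&\le\frac\nu{\mu_j}E_j\le\nu .
\end{aligned}$$

Therefore $\sum_i\pi_i\Delta_i^TZ_i^{-1}\Delta_i\le3(8+5+1)\nu=42\nu$, and

$$\|x^*-x^j\|_j^2\le8+60(8+42\nu)\le3008\nu .$$

*Proof of (b).* Apply (2.8) with $u=x^j$. We have $\varphi(x^j)-\varphi(x^{j+1})\le\varphi(x^j)-\varphi(x^*)\le8\mu_j$ and $\|x^j-x^0\|_H^2\le(2+\sqrt8)^2\le24$. Hence

$$C(x^j,y^{j+1})\le21\mu_j+2E_{j+1}.$$

Lemma 2.2 now gives $60E_{j+1}\le27\mu_j+2E_{j+1}$, so $E_{j+1}\le\mu_j/2$. □

We return to the penalty functions (1.1).

**Theorem 3.2** *Let $f_0$ be convex with $L$-Lipschitz gradient, and let $x^*$ solve (P), with $\|x^*-x^0\|\le D$ and $D>0$. Assume one of the following.*

(1) *The constraints are affine, with $|f_i(x^0)|\le R$ and $|f_i(x^*)|\le R$. Put $M_0=LD^2$.*

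(2) *The constraints are convex quadratic, with $|f_i|\le R$ on $X=\{x:\|x-x^0\|\le D\}$. Put $M_0=LD^2+D\|\nabla f_0(x^0)\|$.*

*Let $q>0$, $0<k\le1$ and $0<\epsilon\le qmR^k$. Given $L$, $D$ and $R$, one can find $x$ with $\varphi_{q,k}(x)\le f_0(x^*)+\epsilon$ in*

$$O\left(\sqrt{\frac{M_0}{k\epsilon}}+\Big(\frac{qmR^k}\epsilon\Big)^{1/(2k)}\right)$$

*steps of Algorithm 3.1, where the implied constant is absolute.*

*Proof* Let $\tau=(\epsilon/(qm))^{1/k}\le R$ and $q'=qk\tau^{k-1}$. Concavity gives $t^k\le(1-k)\tau^k+k\tau^{k-1}t$ for $t\ge0$. Hence

$$\varphi_{q,k}\le\varphi_{q',1}+(1-k)\epsilon,\qquad \frac{q'mR}{k\epsilon}=\frac R\tau=\Big(\frac{qmR^k}\epsilon\Big)^{1/k}\ge1 .$$

Since $\varphi_{q',1}(x^*)=f_0(x^*)$, it suffices to reach $\varphi_{q',1}(x)\le\varphi_{q',1}(x^*)+k\epsilon$. We do this by Theorem 3.1, with $\nu\le4$ and $q'mR\le M=O(M_0+q'mR)$.

(1) Take $Y_i=[0,1]$, $r_i=f_i/R$ and $\pi_i=q'R$. Then $\varphi=\varphi_{q',1}$ and $M=M_0+q'mR$. The condition for $L=0$ in Assumption 2.1 holds because (P) has a solution.

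(2) Write $f_i(x)=R\big(\|B_i(x-x^0)\|^2+l_i(x)\big)$ with $l_i$ affine. Comparing the values of $f_i$ at $x$, $x^0$ and $2x^0-x$ shows that $\|B_i(x-x^0)\|^2\le2$ and $|l_i(x)|\le2$ on $X$. The set

$$Y=\{(w,u,t):\ \|u\|^2\le wt,\ 0\le w\le1,\ 0\le t\le2\}$$

lies in the ball of radius $3$. It has the $4$-self-concordant barrier $-\log(wt-\|u\|^2)-\log(1-w)-\log(2-t)$. On $Y$ we have $2u^Tv-t\le w\|v\|^2$ for every $v$. Testing the points $0$ and $(1,v,\|v\|^2)$ therefore gives

$$\max_Y\,(wl+2u^Tv-t)=(l+\|v\|^2)_+\qquad\text{whenever }\|v\|^2\le2 .$$

Take $Y_i=Y/3$, $r_i(x)=\frac14(l_i(x),2B_i(x-x^0),-1)$ and $\pi_i=12q'R$. On $X$ we then have $\|r_i\|\le1$ and $\pi_i\sigma_i(r_i)=q'(f_i)_+$. In particular, $\sigma_i\circ r_i$ is $(1/D)$-Lipschitz on $\mathbb R^n$.

Add one more term $G\operatorname{dist}(x,X)$, where $G=\|\nabla f_0(x^0)\|+LD+12q'mR/D$. It has the form required in (2.1), with

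$$Y_{m+1}=\tfrac1{\sqrt2}\{(u,w):\|u\|\le w\le1\},\qquad r_{m+1}(x)=\tfrac1{\sqrt2}\Big(\frac{x-x^0}D,-1\Big),\qquad \pi_{m+1}=2GD .$$

This set has a $3$-self-concordant barrier. The resulting $\varphi$ equals $\varphi_{q',1}$ on $X$, and $M\le3M_0+36q'mR$.

Finally, $f_0$ is convex and $\|\nabla f_0\|\le\|\nabla f_0(x^0)\|+LD$ on $X$. By the choice of $G$, projecting a point onto $X$ does not increase $\varphi$. So the projection of the output of Algorithm 3.1 is the required point. □

**Corollary 3.1** *In Theorem 3.2, suppose also that $\varphi_{q/2,k}$ is exact, in the sense that $\inf\varphi_{q/2,k}=f_0(x^*)$. Then $x$ is an $\epsilon$-global minimizer of $\varphi_{q,k}$, and*

$$|f_0(x)-f_0(x^*)|\le\epsilon,\qquad q\sum_if_i(x)_+^k\le2\epsilon .$$

*Proof* Exactness gives $\inf\varphi_{q,k}=f_0(x^*)$. With $P=q\sum_if_i(x)_+^k$, we have $f_0(x^*)\le f_0(x)+P/2$ and $f_0(x)+P\le f_0(x^*)+\epsilon$. The claims follow. □

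## 4 A matching lower bound

Consider affine constraints with matrix $A\in\mathbb R^{m\times n}$. A *Newton-type method* is given all the data except $A$. It may do arbitrary computations, but it learns about $A$ only through calls of the forms

$$u\mapsto Au,\qquad g\mapsto A^Tg,\qquad(\lambda,\Lambda,u)\mapsto(\lambda I+A^T\Lambda A)^\dagger u. \tag{4.1}$$

Here $\lambda\ge0$, the matrix $\Lambda$ is diagonal and nonnegative, $\Lambda+\lambda I\succ0$, and $\dagger$ denotes the pseudoinverse.

For affine constraints, Algorithm 3.1 makes $O(1)$ calls per step. The class also contains gradient and quasi-Newton methods applied to any smoothing $f_0+\sum_ip_i(f_i)$, including those of [2–5]. It contains regularized Newton methods when the $p_i$ are convex.

**Theorem 4.1** *Let $N\ge1$, $m\ge2^{29}N^4$, $n\ge2N+2$ and $R>0$. Put $\gamma=2^{-25}R/N^2$, and consider the problems*

$$f_0=0,\qquad f_i(x)=\gamma-a_i^Tx,\qquad x^0=0 .$$

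*For every deterministic Newton-type method that makes at most $N$ calls, there is a matrix $A$ with the following properties.*

(1) *Some feasible point $x^*$ has $|f_i(x^*)|\le R$ for all $i$.*

(2) *The output $x$ of the method violates at least $2^{-13}m$ constraints by at least $\gamma$.*

*Consequently, for all $q>0$ and $0<k\le1$, the function $\varphi_{q,k}$ is exact, and*

$$\varphi_{q,k}(x)-\min\varphi_{q,k}\ge2^{-38}\,qmR^kN^{-2k}.$$

The main work concerns a simpler kind of query. A *projection query* to a subspace $U\subset\mathbb R^m$ is a pair $(\Lambda,g)$, with $\Lambda$ diagonal and positive definite. Its answer is the unique $v\in U$ with $\Lambda(g-v)\perp U$.

**Lemma 4.1** *Let $m\ge2^{29}N^4$. Up to $N$ successive projection queries can be answered so that the following holds, where $V$ is the span of the answers.*

(1) *There is a vector $v^*$, with $1\le v_i^*\le2^{25}N^2$ for all $i$, such that all answers are correct for $U=V+\operatorname{span}\{v^*\}$.*

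(2) *Every $v\in V$ has at least $2^{-13}m$ nonpositive entries.*

*Proof* Set

$$K=64\sqrt N,\qquad T=128NK^2=2^{19}N^2,\qquad \ell=\frac{mK^2}{T^2}=\frac m{2^{26}N^3},\qquad \kappa=2K^2m=2T^2\ell .$$

Note that $\ell\ge8N$. We repeatedly use the following fact: if a box is cut by $d$ linear equations, then at any vertex of the resulting polytope all but at most $d$ coordinates are at their bounds.

We maintain orthogonal subspaces $V$ and $W$, spanned by the answers $v$ and by the residuals $\Lambda(g-v)$ respectively. We also maintain a set $S$ of marked coordinates. Initially $V=W=\{0\}$ and $S=\emptyset$. Each query marks at most $\ell$ coordinates, so $|S|\le2^{-26}m$ throughout. Some queries are called *active*. An active query $t$ produces a block $S_t$ of newly marked coordinates and vectors $u_t,\xi_t,w_t,\zeta_t$.

*A provisional answer.* Let query $t$ be $(\Lambda,g)$. Let $I_-$ consist of $\lceil m/2\rceil$ unmarked coordinates with the smallest weights $\Lambda_{ii}$. Let $I_+$ consist of the other unmarked coordinates, so $|I_+|\ge m/4$. Scaling $\Lambda$ does not change the query, so we assume that $\Lambda_{ii}\le1$ on $I_-$ and $\Lambda_{ii}\ge1$ on $I_+$.

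Define the seminorm

$$[v]=\min_{\bar v\in V}\max_{i\notin S}|v_i-\bar v_i| .$$

Let $v$ minimize $\frac12(g-v)^T\Lambda(g-v)+\frac\kappa2[v]^2$ over $W^\perp$, and put $w=\Lambda(g-v)$. By optimality, $w\in W+\omega$, where $\omega$ is $\kappa[v]$ times a subgradient of the seminorm at $v$. Hence

$$\omega\perp V,\qquad \omega|_S=0,\qquad \|\omega\|_1\le\kappa[v],\qquad v^Tw=v^T\omega=\kappa[v]^2 .$$

If $[v]=0$, we answer $v$. Then $w\in W$, and off $S$ the vector $v$ agrees with an element of the old $V$. Orthogonality of $V$ and $W$ is preserved.

Otherwise the query is active. We scale $g$ so that $[v]=1$, and scale the answer back at the end. We have $v\perp W$ and $w\perp V$, but $v^Tw=\kappa$. A perturbation will remove this inner product.

*The perturbation.* Consider the vectors $\chi\in[0,1]^{I_+}$ for which the quantities

$$\sum_{i\in I_+}\chi_i,\qquad \sum_{i\in I_+}\chi_i|\omega_i|,\qquad \sum_{i\in I_+}\chi_i|w_{s,i}|\quad(s<t\text{ active})$$

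have the same values as for the constant vector $\ell/|I_+|$. These are at most $N+1$ equations. Take a vertex, and let $S_t=\{i:\chi_i=1\}$. Then $\ell-N-1\le|S_t|\le\ell$, and

$$\sum_{i\in S_t}|\omega_i|\le\frac{4\ell}m\|\omega\|_1,\qquad \sum_{i\in S_t}|w_{s,i}|\le\frac{4\ell}m\|w_s\|_1\quad(s<t\text{ active}). \tag{4.2}$$

Let $\zeta_t$, supported on $S_t$, be a vertex of the box $[-T,T]^{S_t}$ cut by the conditions

$$\Lambda^{-1}\zeta_t\perp W,\qquad \zeta_t\perp V,\qquad \sum_i\zeta_{t,i}=0 .$$

These are at most $2N-1$ equations. So at least $\ell-3N\ge\ell/2$ entries equal $\pm T$, and $\|\zeta_t\|^2\ge T^2\ell/2$.

Let $\xi_t$, supported on $I_-$, be a vertex of the box $[-K,K]^{I_-}$ cut by the following conditions: $\xi_t\perp W$, $\Lambda\xi_t\perp V$, and $\xi_t$ is orthogonal to all entrywise monomials of degree $0$ to $3$ in the earlier vectors $\xi_s$. These are at most $3N^3\le m/4$ equations. So at least $m/4$ entries equal $\pm K$.

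Put $h=\xi_t+\Lambda^{-1}\zeta_t$. Then $h\perp W$, $\Lambda h\perp V$, and $0<h^T\Lambda h\le K^2m+T^2\ell=\kappa$. The quadratic equation

$$(v+\theta h)^T(w-\theta\Lambda h)=0$$

has real roots with product $-\kappa/(h^T\Lambda h)\le-1$. Choose a root with $|\theta|\ge1$, answer $v+\theta h$, and mark $S_t$. The new residual is $w-\theta\Lambda h$, so the enlarged spaces $V$ and $W$ are again orthogonal.

Let $\bar v$ attain the minimum in $[v]=1$, and define

$$u_t=(v-\bar v)/\theta,\qquad w_t=\omega/\theta-\Lambda\xi_t .$$

The space $V$ gains the generator $u_t+\xi_t+\Lambda^{-1}\zeta_t$, where $|u_{t,i}|\le1$ off $S$. The space $W$ gains the generator $w_t-\zeta_t$. The vector $w_t$ vanishes on all earlier blocks and equals $\omega/\theta$ on $S_t$. It also satisfies $\|w_t\|_1\le\kappa+Km\le2\kappa$. Together with (4.2), these facts show that after the last query

$$\sum_{i\in S_s}|w_{t,i}|\le\frac{8\ell\kappa}m=16K^2\ell\qquad\text{for all active }s,t. \tag{4.3}$$

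*Proof of (1).* It suffices to find $v^*\perp W$ within the stated bounds. For numbers $\alpha_t\in[-16T,16T]$, indexed by the active queries, put

$$v(\alpha)=\mathbf 1+\sum_t\Big(16T\,\mathbf 1_{S_t}+\frac{\alpha_t}T\zeta_t\Big).$$

The blocks are disjoint, so $1\le v(\alpha)_i\le1+32T\le2^{25}N^2$. Also $v(\alpha)^T\zeta_t=\alpha_t\|\zeta_t\|^2/T$. Thus $v(\alpha)\perp W$ if and only if

$$\alpha_t=\frac T{\|\zeta_t\|^2}\,v(\alpha)^Tw_t\qquad\text{for all active }t. \tag{4.4}$$

By (4.3),

$$|v(\alpha)^Tw_t|\le2\kappa+32T\cdot N\cdot16K^2\ell=8T^2\ell .$$

The right side of (4.4) therefore lies in $[-16T,16T]$. Brouwer's fixed point theorem gives a solution $\alpha$, and we take $v^*=v(\alpha)$.

*Proof of (2).* Off the final set $S$, every $v\in V$ equals $\sum_tz_t(u_t+\xi_t)$ for some coefficients $z_t$. The case $z=0$ is clear, so by scaling let $\|z\|=1$. Then $|\sum_tz_tu_{t,i}|\le\sqrt N=K/64$ off $S$.

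Let $\mathbb E$ denote the average over the $m$ coordinates. Put $\Xi_t=\sum_{s\le t}z_s\xi_s$, and let $\Xi$ be the full sum. By the orthogonality conditions, $\mathbb E\,\Xi=0$ and $K^2/4\le\mathbb E\,\Xi^2\le K^2$. They also give $\mathbb E(\Xi_{t-1}^3\xi_t)=0$. Using $4|ab^3|\le2a^2b^2+2b^4$, we obtain

$$\mathbb E\,\Xi_t^4\le\mathbb E\,\Xi_{t-1}^4+K^4\Big(8z_t^2\sum_{s<t}z_s^2+3z_t^4\Big).$$

Summing gives $\mathbb E\,\Xi^4\le4K^4$. By Hölder's inequality,

$$\mathbb E(-\Xi)_+=\tfrac12\mathbb E|\Xi|\ge\frac{(\mathbb E\,\Xi^2)^{3/2}}{2(\mathbb E\,\Xi^4)^{1/2}}\ge\frac K{32}.$$

Let $p$ be the fraction of coordinates with $\Xi_i\le-K/64$. The Cauchy–Schwarz inequality gives $\mathbb E(-\Xi)_+\le K/64+K\sqrt p$. Hence $p\ge2^{-12}$. At each such coordinate outside $S$ we have $v_i\le0$, and there are at least $(2^{-12}-2^{-26})m\ge2^{-13}m$ of them. □

*Proof of Theorem 4.1* We build $A$ during the run as a partial isometry whose range is the subspace $U$ of Lemma 4.1. We maintain orthogonal subspaces $X_0,X_1\subset\mathbb R^n$, on which $A$ is already defined. It is zero on $X_0$ and maps $X_1$ isometrically onto the current $V$.

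When the method submits $u\in\mathbb R^n$, we add to $X_0$ the component of $u$ orthogonal to $X_0+X_1$. Then $u=u_0+u_1$ with $u_0\in X_0$ and $u_1\in X_1$, and $Au$ is determined. Whenever $V$ grows, we extend the isometry using a new direction orthogonal to $X_0+X_1$.

The other two calls in (4.1) each need one projection query.

- The vector $A^Tg$ is the preimage in $X_1$ of the answer to $(I,g)$.
- The vector $(\lambda I+A^T\Lambda A)^\dagger u$ is $\lambda^\dagger u_0$ plus the preimage in $X_1$ of the answer to $\big(\Lambda+\lambda I,\ (\Lambda+\lambda I)^{-1}Au\big)$.

We treat the output $x$ as one more submitted vector, so that $Ax\in V$. Finally, we extend the isometry so that its range is $U$, and set $A=0$ on the remaining directions. At most $2N+2$ dimensions have been used. All answers are correct for this $A$, so the deterministic method, run on $A$, does output $x$.

Choose $x^*$ with $Ax^*=\gamma v^*$. Then $-R\le f_i(x^*)\le0$, which proves (1). Part (2) follows from Lemma 4.1(2), applied to $Ax$. Hence $\min\varphi_{q,k}=0$, while $\varphi_{q,k}(x)\ge2^{-13}qm\gamma^k\ge2^{-38}qmR^kN^{-2k}$. □

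## 5 Examples

The following two examples show that Theorem 3.1 applies beyond the cases of Theorem 3.2.

*Example 5.1* Consider

$$f_0(x)+\frac1m\sum_{i=1}^m\psi_i(A_ix),$$

where $f_0$ satisfies Assumption 2.1(1) and each $\psi_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz. This includes the $l_1$ penalty for arbitrary convex Lipschitz constraints that each depend on $d$ linear forms. Suppose that a minimizer $x^*$ satisfies $\|x^*-x^0\|\le D$ and $\|A_i(x^*-x^0)\|\le R$ for all $i$. Then accuracy $\epsilon\le LD^2+GR$ is reached in

$$O\Big(\sqrt{d\,(LD^2+GR)/\epsilon}\Big)$$

steps, independently of $m$ and $n$.

To see this, fix $i$ and put $\psi(t)=(\psi_i(A_ix^0+Rt)-\psi_i(A_ix^0))/(GR)$. Define

$$Y=\Big\{(g,w):\ \|g\|\le1,\ \ \max_{\|u\|\le1}\big(g^Tu-\psi(u)\big)\le w\le3\Big\}.$$

The maximum lies in $[0,2]$, so $Y$ is a convex body in the ball of radius $4$. Its universal barrier has parameter $O(d)$ [10, Theorem 2.5.1]. By the minimax theorem, the support function of $Y$ at $(t,-1)$ is $\min_{\|u\|\le1}(\psi(u)+\|t-u\|)$. This is at least $\psi(t)$, with equality for $\|t\|\le1$. Now apply Theorem 3.1 with $Y_i=Y/4$, $r_i(x)=\frac12(A_i(x-x^0)/R,-1)$ and $\pi_i=8GR/m$.

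The universal barrier can be expensive to evaluate, so in general this bounds only the number of gradients and linear systems. For the hinge loss $\frac1m\sum_i(1-a_i^Tx)_+$, the interval $Y_i=[0,1]$ suffices. If $\|a_i\|\le1$ and $\|x^*\|\le D$ with $D\ge1$, we obtain $O((D/\epsilon)^{1/2})$ linear systems, where [9] gives $(D/\epsilon)^{2/3}$ up to logarithms.

*Example 5.2* Take a directed graph with capacities $c_{uv}>0$, a source $s$ and a sink $t$. Fix $x_s=1$ and $x_t=0$, and let

$$\varphi(x)=\sum_{(u,v)}c_{uv}(x_u-x_v)_+ .$$

Start with all free coordinates equal to zero, and let $x^*$ be the indicator vector of the source side of a minimum cut. Assumption 2.1 holds with $M=\sum c_{uv}$. Each $H_j$ is a weighted Laplacian with the rows and columns of $s$ and $t$ removed.

The average capacity of the cuts $\{u:x_u>\tau\}$ over $\tau\in(0,1)$ is at most $\varphi(x)$. Hence, for $0<\eta\le1$, a directed cut within $\eta\sum c_{uv}$ of the minimum is found with $O(\eta^{-1/2})$ Laplacian solves.

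For $m$ unit capacities, the error is $m^{1/3}$ after $O(m^{1/3})$ solves. The same balance underlies the $m^{4/3+o(1)}$ flow algorithm of [14], which uses $l_p$-norm flow subproblems. The example does not give a new running time, since almost linear time is known [24].

## 6 Concluding remarks

For convex problems with affine or quadratic constraints, the $l_1$ penalty function can be minimized at the rate $N^{-2}$ of a smooth function, at the cost of one linear system per step. For the exact penalty of order $k$ the rate is $N^{-2k}$. In large dimensions, no smoothing gives a better worst-case rate for deterministic Newton-type methods in the sense of (4.1).

The constants have not been optimized, the analysis assumes exact arithmetic, and we report no numerical tests. The lower bound does not cover randomized methods or indefinite weights. We also leave open whether the upper bound extends to general smooth convex constraints without the factor $\sqrt d$ of Example 5.1.
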